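\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Almost Envy-Freeness for Two Groups with Binary Valuations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the allocation of indivisible goods between two fixed groups of agents with binary additive valuations. Kyropoulou, Suksompong, and Voudouris proved that in this setting, envy-freeness up to one good (EF1) can be guaranteed exactly when there are at most five agents in total or the groups have sizes five and one. Their existence proof consists of two long case analyses. We replace both with one short, self-contained argument. A dimension count gives a fair fractional allocation that splits at most five goods, and an averaging argument shows how to round it.
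\end{abstract}

\section{Introduction}

When two households divide a collection of items, everyone in a household enjoys the same bundle but judges it by her own tastes. A division must then satisfy several people on each side at once. Since indivisible goods can make envy unavoidable, a common goal is \emph{envy-freeness up to one good (EF1)}: each agent should stop envying the other group once some good is taken out of its bundle. Even this goal becomes unattainable as the groups grow, which raises the question of how large they can be.

\citet{KSV20} gave an exact answer for two groups with \emph{binary} valuations, where an agent's utility is the number of goods in her bundle that she desires. The largest group sizes for which EF1 can always be achieved are $(5,1)$ and $(3,2)$. Small examples rule out larger groups, so the difficulty lies in existence. For each of the two pairs of sizes, their proof shrinks an instance by reduction rules and then inspects the configurations of goods that could survive. The two inspections end in sixteen cases and subcases altogether. In this paper, we show that no such inspection is needed.

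\subsection{Our Results}

We give a short proof of the full characterization, which also covers \emph{envy-freeness up to any positively valued good (EFX)}.

\begin{theorem}[\citealp{KSV20}]
\label{thm:main}
Let $n_1\geq n_2\geq 1$. An EF1 allocation exists in every instance with two fixed groups of sizes $n_1,n_2$ and binary valuations if and only if $n_1+n_2\leq 5$ or $(n_1,n_2)=(5,1)$. The same holds for EFX.
\end{theorem}

In Section~\ref{sec:binary}, we derive all of the positive cases from one statement: at most five agents with binary valuations, distributed in any way between two groups, admit an EF1 allocation whose bundles differ in size by at most one. This covers $(3,2)$ directly. It also covers $(5,1)$, because the condition on the bundle sizes can stand in for the sixth agent. The only outside fact we use is that five homogeneous linear equations in six or more unknowns have a nonzero solution.

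\subsection{Further Related Work}

For four agents in two groups, \citet{GY25} obtained balanced EF1 allocations under additive valuations by rounding a solution of a linear program. We share their plan of rounding a fractional allocation, and our way of saving one fractional variable is a variant of theirs. Moving along a solution of a homogeneous system until a variable becomes integral is a classical technique \citep{BF81}. Our Lemma~\ref{lem:pair} is a weighted form of the double counting behind the covering bound of \citet{Sch64}. The treatment of the single agent in Corollary~\ref{cor:five-one} follows preprocessing steps (P1) and (P2) of \citet{KSV20}, and the examples in Proposition~\ref{prop:negative} are theirs.

The closest recent work is that of \citet{AJ26}. They showed that five agents in two groups admit a balanced EF1 allocation even under arbitrary monotonic valuations, by determining the chromatic number of certain generalized Kneser graphs through the homology of their neighborhood complexes. For the binary $(5,1)$ case, their discussion of group sizes refers to the original theorem of \citet{KSV20}. They also give a rounding theorem (their Theorem~9.7): if at most five integer lower bounds on subset sums, together with a prescribed integer total, can be met in $[0,1]^m$, then they can be met in $\{0,1\}^m$. Our Theorem~\ref{thm:five} is a consequence of that statement and is therefore not a new result. We use neither of their theorems. We know their rounding theorem only from the summary in their paper and have not examined its proof, so we cannot rule out an overlap with our rounding step. Our contribution is a short and complete proof of Theorem~\ref{thm:main} in which $(5,1)$ and $(3,2)$ come from the same argument.

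\section{Preliminaries}

Let $G$ be a set of $m$ goods. The agents form two fixed groups, of sizes $n_1$ and $n_2$. Throughout the paper, valuations are \emph{binary}: agent $a$ has a set $D_a\subseteq G$ of \emph{desired} goods, and her utility for a bundle $B\subseteq G$ is $u_a(B)=|B\cap D_a|$. An \emph{allocation} $(B_1,B_2)$ is a partition of $G$ into two possibly empty bundles, where group $i$ receives $B_i$. It is \emph{balanced} if the sizes of $B_1$ and $B_2$ differ by at most one. For a vector $x$ indexed by goods and a set $S$ of goods, we write $x(S)=\sum_{g\in S}x_g$.

\begin{definition}
Suppose that the group of agent $a$ receives $B$ and the other group receives $B'$. The allocation is
\begin{itemize}
\item \emph{EF1 for $a$} if $u_a(B)\geq u_a(B'\setminus R)$ for some $R\subseteq B'$ with $|R|\leq 1$;
\item \emph{EFX for $a$} if $u_a(B)\geq u_a(B'\setminus\{g\})$ for every $g\in B'\cap D_a$.
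\end{itemize}
It is \emph{EF1} (respectively, \emph{EFX}) if it has that property for all agents.
\end{definition}

Deleting a good lowers the value of $B'$ by one if the good is desired and by zero otherwise, so both conditions say that $u_a(B)\geq u_a(B')-1$. We may therefore speak only of EF1. Since $u_a(B)$ and $u_a(B')$ are integers with sum $|D_a|$, the allocation is EF1 for $a$ if and only if
\[
u_a(B)\;\geq\; q_a:=\left\lfloor |D_a|/2\right\rfloor .
\]
We call $q_a$ the \emph{quota} of agent $a$.

\section{Two Groups with Binary Valuations}
\label{sec:binary}

We start with existence, and first outline the argument. Cutting every good in half meets all quotas, and linear algebra lets us preserve this while splitting at most five goods. One of the groups then holds at most two units of the split goods, which we replace by the same number of whole goods. As quotas are integers, it is enough that every agent loses less than one unit of utility in this exchange. The following lemma selects the goods.

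\begin{lemma}
\label{lem:pair}
Let $F$ be a finite set with weights $x_g\in(0,1)$ such that $x(F)=2$. Given at most five subsets of $F$, each of weight at most $1$, there are two distinct elements of $F$ that do not lie together in any of these subsets.
\end{lemma}

\begin{proof}
The weights of the subsets add up to at most $5<3\,x(F)$, so some element $g$ lies in at most two of them. The other elements that share a subset with $g$ thus have total weight at most
\[
2(1-x_g)\;<\;2-x_g\;=\;x(F\setminus\{g\}).
\]
Hence some element of $F\setminus\{g\}$ shares no subset with $g$.
\end{proof}

\begin{theorem}
\label{thm:five}
For two groups with at most five agents in total and binary valuations, there is always a balanced EF1 allocation. This holds even if a group is empty.
\end{theorem}

\begin{proof}
By adding agents who desire nothing and, if needed, one good that nobody desires, we may assume that the agents are $1,\dots,5$ and that $m$ is even. Deleting these additions at the end leaves a balanced EF1 allocation.

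View $x\in[0,1]^G$ as a fractional allocation that gives a share $x_g$ of good $g$ to the first group and the rest to the second. The utility of agent $a$ is $x(D_a)$ if she is in the first group, and $|D_a|-x(D_a)$ if she is in the second. Call $x$ \emph{acceptable} if $x(G)=m/2$ and every agent's utility is at least her quota. The vector $(1/2,\dots,1/2)$ is acceptable. Among all acceptable vectors, choose $x$ so that the set $F=\{g\mid 0<x_g<1\}$ of split goods is as small as possible.

We claim that $|F|\leq 5$. Otherwise, the five equations
\[
y(G)=y(D_1)=y(D_2)=y(D_3)=y(D_4)=0
\]
have a nonzero solution $y\in\mathbb{R}^G$ that vanishes outside $F$. Replacing $y$ by $-y$ if necessary, we may assume that moving in the direction $y$ does not lower the utility of agent~$5$. Increase $t$ from $0$ until some coordinate of $x+ty$ in $F$ first reaches $0$ or $1$. The resulting vector is acceptable and splits fewer goods, a contradiction.

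The two groups hold amounts $x(F)$ and $|F|-x(F)$ of the split goods. These amounts are integers, because $x(G)$ is an integer, and their sum is at most $5$. After exchanging the names of the groups if necessary, we have $x(F)\in\{0,1,2\}$.

We round $x$ by giving a set $S\subseteq F$ of size $x(F)$ to the first group and $F\setminus S$ to the second, leaving the other goods where they are. Both groups then have $m/2$ goods. Let $N_a=F\setminus D_a$ if agent $a$ is in the first group, and $N_a=F\cap D_a$ if she is in the second. The utility that she loses in the rounding is
\begin{equation}
\label{eq:loss}
|S\cap N_a|-x(N_a).
\end{equation}
This is immediate for the second group. In the first group the loss is $x(F\cap D_a)-|S\cap D_a|$, which equals \eqref{eq:loss} since $|S|=x(F)$.

As $|S|\leq 2$ and every good in $F$ has positive weight, the loss \eqref{eq:loss} is less than $1$ unless
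\begin{equation}
\label{eq:bad}
|S|=2,\qquad S\subseteq N_a,\qquad\text{and}\qquad x(N_a)\leq 1.
\end{equation}
We can choose $S$ so that \eqref{eq:bad} holds for no agent. If $x(F)\leq 1$, any choice works. If $x(F)=2$, take the pair given by Lemma~\ref{lem:pair} for those sets $N_a$ that have weight at most $1$. The utility of each agent $a$ is now an integer greater than $q_a-1$, so all quotas are met and the allocation is EF1.
\end{proof}

Balancedness lets us accommodate a sixth agent who forms a group on her own.

\begin{corollary}
\label{cor:five-one}
Every instance with binary valuations and $(n_1,n_2)=(5,1)$ has an EF1 allocation.
\end{corollary}

\begin{proof}
Let $b$ be the agent in the second group, and choose $E\subseteq D_b$ with $|E|=2q_b$. Apply Theorem~\ref{thm:five} to the goods in $E$, with the other five agents in the first group and nobody in the second. We obtain a partition $(E_1,E_2)$ of $E$ that is EF1 for these five agents and has $|E_2|=q_b$. Now give $E_2$ to $b$ and all other goods of $G$ to the first group. Agent $b$ meets her quota, and each agent $a$ in the first group has $u_a(G\setminus E_2)\geq u_a(E_1)\geq u_a(E_2)-1$.
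\end{proof}

For completeness, we recall the examples of \citet{KSV20} for larger groups.

\begin{proposition}
\label{prop:negative}
For each $(n_1,n_2)\in\{(6,1),(4,2),(3,3)\}$, some instance with binary valuations has no EF1 allocation.
\end{proposition}

\begin{proof}
An agent who desires exactly two goods misses her quota if the other group receives both. Each instance below forces this to happen to some agent.
\begin{itemize}
\item For $(6,1)$, take four goods. The desired sets in the first group are the six pairs. The single agent desires all four goods, so her bundle must contain a pair.
\item For $(4,2)$, take goods $g_1,\dots,g_4$. The desired sets in the second group are $\{g_1,g_2\}$ and $\{g_3,g_4\}$, and those in the first group are the other four pairs. The second group needs a good from each of its two pairs, so its bundle must contain one of the other four.
\item For $(3,3)$, take three goods. In each group, the desired sets are the three pairs. One of the two bundles must contain a pair. \qedhere
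\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:five} and Corollary~\ref{cor:five-one} give existence for the listed sizes. Every other pair with $n_1\geq n_2\geq 1$ is coordinatewise at least $(6,1)$, $(4,2)$, or $(3,3)$. Adding agents who desire nothing to the corresponding instance of Proposition~\ref{prop:negative} gives an instance of that size with no EF1 allocation. Finally, EFX coincides with EF1 for binary valuations.
\end{proof}

We remark that the proof of Theorem~\ref{thm:five} needs only that the quotas and the prescribed total $x(G)$ are integers and that some acceptable vector exists. With all agents initially in the first group, it therefore also proves the rounding statement of \citet{AJ26} quoted in the introduction.

\section{Conclusion and Future Work}

We have derived the characterization of EF1 and EFX for two fixed groups with binary valuations from a single rounding argument. The bound of five agents is used twice. Five split goods leave one group with at most two units, and five sets of weight at most one cannot cover a set of weight two three times.

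The argument depends on binary valuations, for which a loss of less than one unit cannot take an agent below her quota. A natural next question is whether EF1 can be guaranteed for groups of sizes $(5,1)$ with general additive or monotonic valuations. Our proof does not address this case.

\end{document}
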